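# Real random pure states in large dimension: the Schmidt density has at most eighteen peaks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the local maxima of the density $\varrho_{N,M}$ of Schmidt eigenvalues of a random pure state with orthogonal symmetry ($\beta=1$). For all sufficiently large $N$ and every $M\ge N$ there are at most 18, and this value is attained. Complex states have at least a constant times $N$. When $M-N$ is also large, an explicit formula gives the exact number outside arbitrarily narrow transition windows.

## 1. Introduction

The entanglement of a bipartite pure state is encoded in its Schmidt eigenvalues. For a random state, the simplest description of these eigenvalues is their mean density. Level repulsion gives each eigenvalue a preferred position, and a strong enough repulsion makes these positions visible as separate peaks.

Let $|\psi\rangle$ be uniformly distributed on the unit sphere of $\mathbb R^N\otimes\mathbb R^M$, with $N\le M$ and $\nu=M-N$. This is the standard model for systems with time-reversal symmetry. The eigenvalues of the reduced density matrix have joint density proportional to

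$$\delta\Big(\sum_i\lambda_i-1\Big)\prod_i\lambda_i^{(\nu-1)/2}\prod_{i<j}|\lambda_i-\lambda_j| .$$

We write $\varrho_{N,M}(x)$ for the one-point marginal. Replacing the delta function by $e^{-\sum\lambda_i/2}$ gives the real Wishart–Laguerre ensemble. The closest earlier results are the following:

- Vivo [1] computed $\varrho_{N,M}$ for even $N$ by Laplace inversion, and compared its graph with the complex density [2] and with the Marchenko–Pastur law. Kumar and Pandey [3] treated all $N$. See [4] for recent work on the fixed-trace ensemble.
- Liu and Zhou [5] showed, for complex states, that the trace constraint does not change the limiting local correlations.
- Without the constraint, Forrester, Frankel and Garoni [6] expanded the real density at fixed $\nu$ to relative order $1/N$, where no bulk oscillation appears. Edge expansions are studied in [7].
- For even $\beta$, Desrosiers and Forrester [8] found oscillations of relative size $N^{-2/\beta}$ in the unconstrained density.

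These results leave open a simple question about Vivo's density: *how many peaks does it have?* Let $n_{N,M}$ be its number of local maxima in $(0,1)$, and put

$$\delta=\frac{M-N}{M+N-1},\qquad A=e^{4\delta^2},\qquad \Lambda=1+\frac{\sqrt{A^2-1}-\arccos(1/A)}{\pi},$$

$$\Theta=N-\frac{N+M-1}{\pi}\Big(\arccos\delta-\delta\sqrt{1-\delta^2}\Big).$$

**Theorem 1.** *For every $\gamma>0$ there is $N_0$ such that, if $N\ge N_0$ and $M-N\ge N_0$,*

$$\#\{j\text{ odd}:|j-\Theta|<\Lambda-\gamma\}\ \le\ n_{N,M}\ \le\ \#\{j\text{ odd}:|j-\Theta|<\Lambda+\gamma\}.$$

**Theorem 2.** *For all sufficiently large $N$:*

1. *$n_{N,M}\le18$ for every $M\ge N$.*
2. *If $M\ge N^4$, then $n_{N,M}=18$ for even $N$ and $n_{N,M}=17$ for odd $N$.*
3. *If $M=N$ or $M=N+1$, then $\varrho_{N,M}$ is strictly decreasing.*

The mechanism is as follows. Near the top of the Marchenko–Pastur law, on the scale of the level spacing, the derivative of the real Wishart density is asymptotically proportional to $u-\sin(u+\pi\Theta)$. The oscillation is therefore exactly at the threshold for creating new peaks. Fixing the trace multiplies the oscillation by $A$, which lies between $1$ and $e^4$.

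The plan is this. Section 2 writes $\varrho'_{N,M}$ as a contour integral, starting from the Laplace method of [1]. Sections 3–5 study its sign on all of $(0,1)$, uniformly in $M$, using Liouville–Green and Sturm techniques. Section 6 counts the peaks and compares with the complex and unconstrained ensembles. Section 7 concludes.

## 2. The derivative of the density

Throughout, $N$ is large and constants do not depend on $N$ or $M$. Set

$$\kappa=\tfrac12(N+M-1),\quad D=\tfrac12NM,\quad \Delta=\sqrt{4\kappa^2-\nu^2},\quad y_\pm=2\kappa\pm\Delta .$$

Then $\Delta^2=(2N-1)(2M-1)\asymp D\asymp\kappa N$. A dot denotes $\partial_t=y\,\partial_y$, where $t=\log y$.

### 2.1. The Wishart density

Let $\chi_j(y)=y^{(\nu-1)/2}e^{-y/2}L_j^\nu(y)$ and $c_N=\sqrt{(N-1)!/(M-1)!}$. Put $F=c_N\sqrt y\,\chi_{N-1}$, so that $\int_0^\infty F^2dy=1$. The real Wishart density, normalized to $N$, is known to be [9]

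$$R=K_N-\frac{FW}{2\sqrt y},\qquad K_N=\sum_{j<N}\frac{j!}{(j+\nu)!}\,y\chi_j^2,\qquad W'=Nc_N\chi_N .$$

The integration constant in $W$ is fixed by $W(0)=-W(\infty)$ for even $N$, and by $\int R=N$ for odd $N$. Define

$$P=\kappa y-\frac{y^2+\nu^2}4=\frac{(y-y_-)(y_+-y)}4,$$

$$E=\dot F^2+PF^2,\qquad V=W-\sqrt yF,\qquad U=\sqrt y\,V .$$

The Laguerre differential equation and raising relation give

$$\ddot F=-PF,\qquad \dot E=\dot PF^2,\qquad \dot U=\tfrac12U+\dot PF. \tag{1}$$

The Christoffel–Darboux formula gives $yK_N=E+yF^2/2$, so $yR=E-FU/2$. Hence

$$H:=y^2R'=\tfrac12\dot PF^2-E-\tfrac12\big(\dot F-\tfrac12F\big)U. \tag{2}$$

We need two further facts. The first is

$$\int_0^\infty V(y)\,y^{\kappa-2}e^{-y/2}\,dy=0. \tag{3}$$

To prove it, let $m_j=\int\chi_jW\,dy$ and use $2(y\chi_j)'=(j+1)\chi_{j+1}-(j+\nu)\chi_{j-1}$, with $\chi_{-1}=0$. Integration by parts and orthogonality give $(j+1)m_{j+1}=(j+\nu)m_{j-1}$ for $j\le N-1$. Thus, up to index $N$, the odd $m_j$ vanish, and the even ones vanish as soon as one of them does.

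For even $N$ we have $m_N\propto W(\infty)^2-W(0)^2=0$. For odd $N$, the equality $\int R=\int K_N$ gives $m_{N-1}=0$. Therefore $\int\chi_jV\,dy=0$ for $j\le N-2$, which implies (3).

The second fact is

$$E>0\ \text{ on }(0,\infty),\qquad E(2\kappa)\asymp\Delta. \tag{4}$$

Indeed, $E$ vanishes at $0$ and $\infty$, and $E'=(\kappa-y/2)F^2$. So $E$ is positive and $E(2\kappa)=\frac14\int|y-2\kappa|F^2dy$. By the three-term recurrence, the second moment of $y-2\kappa$ under $F^2dy$ is $\asymp\Delta^2$ and the fourth is $O(\Delta^4)$. Hölder's inequality gives (4).

### 2.2. Fixing the trace

The trace of a Wishart matrix is $\chi^2_{2D}$-distributed and independent of the normalized eigenvalues. Laplace inversion, as in [1], gives

$$N\varrho_{N,M}(x)=\frac{\Gamma(D)}{\pi i}\int e^ss^{1-D}R(2sx)\,ds$$

along any vertical line in $\operatorname{Re}s>0$. With $y=2Dx$, differentiation yields

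$$G(y):=Nx^2\varrho_{N,M}'(x)=\frac{\Gamma(D)}{2\pi i}\int e^ss^{-D}H(ys/D)\,ds. \tag{5}$$

For fixed $N,M$, the function $H(z)$ is entire in $\sqrt z$ and is bounded by a multiple of $(1+|z|)^{2\kappa+C}(1+e^{-\operatorname{Re}z})$. So (5) converges absolutely, and $\varrho_{N,M}$ is $C^1$ on $(0,1)$.

For $y<D$ we may bend the line into the circle $s=De^{iv}$, $|v|\le\pi$, together with the rays $s=D\lambda e^{\pm i\pi}$, $\lambda\ge1$. The resulting integral is analytic in $\sqrt y$ for $|y|<D$. Put $\xi=v\sqrt D$. By Stirling's formula, the weight multiplying $H$ on the circle is

$$\Big[(2\pi)^{-1/2}e^{-\xi^2/2}+O\big(D^{-1/2}e^{-\xi^2/6}\big)\Big]d\xi. \tag{6}$$

On the rays it is $O(\sqrt D\,e^{-D(1+\lambda)})\,d\lambda$.

We write $\Omega$ for $\exp C(1+|\xi|+\xi^2/N)$, where $C$ may change from line to line. This factor is integrable against (6), uniformly for large $N$.

**Lemma 1.** *Suppose that $y>0$ and $k$ satisfy*

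$$1\le k\le C\Delta,\quad |y-2\kappa|\le2\Delta,\quad |P(y)|\le Ck^2,\quad|\dot P(y)|\le Ck^3,\quad y\le Ck^2 .$$

*Put $\mathcal N=|F|+|\dot F|/k+|U|/k^2$. Let $h=u/2k+iv$, with $u$ in a fixed compact subset of $\mathbb C$ and $|v|\le\pi$. Then $\mathcal N\le\Omega\,\mathcal N(y)$ on the segment from $t$ to $t+h$. The rays contribute $O(e^{-D}\mathcal N(y)^2)$ to $G(ye^{u/2k})$.*

*Proof.* Since $P$ is quadratic in $y$, on the segment we have $|P|\le Ck^2(1+k|h|)^2$ and $|\dot P|\le Ck^3(1+k|h|)$. If $|v|>1/k$, we also have $|P|\le C(\Delta+\kappa|v|)^2$.

Let $K=k+\sup|P|^{1/2}$. These bounds give $K/k\le C(1+|\xi|)$ and $K|h|\le C(1+|\xi|+\xi^2/N)$. By Gronwall's inequality, $K|F|+|\dot F|$ grows by at most the factor $e^{K|h|}$. Integrating (1) then bounds $U$.

On the rays, the same argument with the variable weight $K=C\kappa\lambda$ gives $|H|\le e^{C\kappa\lambda}\mathcal N(y)^2$. This suffices because $\kappa=o(D)$. ∎

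## 3. The bulk

For $y_-<y<y_+$ define

$$k=\sqrt P,\qquad p=\frac{\dot P}P,\qquad \frac1\ell=\frac y{y-y_-}+\frac y{y_+-y}=\frac{y\Delta}{2P},\qquad \varepsilon=\frac1{k\ell}.$$

Then $\ell\le1$, $|p|\le1/\ell$ and $\partial_t^jp=O(\ell^{-j-1})$. Also $|\dot P|\le\varepsilon k^3$ and $y\le\varepsilon k^2$, so Lemma 1 applies wherever $\varepsilon\le1$.

Let $\tau=\log\frac{y-y_-}{y_+-y}$, so that $d\tau=dt/\ell$. Then

$$\varepsilon=\frac{(y_-+y_+e^\tau)(1+e^\tau)^2}{2\Delta^2e^{3\tau/2}} .$$

This is a nonnegative combination of $e^{\pm\tau/2}$ and $e^{\pm3\tau/2}$. Hence $\varepsilon$ is convex in $\tau$, and

$$\int_{\tau_1}^{\tau_2}\varepsilon^a\,d\tau\le4\max\big(\varepsilon(\tau_1),\varepsilon(\tau_2)\big)^a\qquad(a\ge1). \tag{7}$$

Moreover $\varepsilon\ge c/N$ everywhere, and $\varepsilon\asymp1/N$ for $|y-2\kappa|\le\Delta/2$.

Define the phase $\phi$ by $kF=\sqrt E\sin\phi$ and $\dot F=\sqrt E\cos\phi$. Then

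$$\dot\phi=k+\tfrac14p\sin2\phi,\qquad \partial_t\log(E/k)=-\tfrac12p\cos2\phi .$$

Integrate the oscillating terms by parts once, and use (7) and (4). On the interval $\{\varepsilon\le1\}$ this gives

$$E\asymp k,\qquad \phi(t_2)-\phi(t_1)=\int_{t_1}^{t_2}k\,dt+O\big(\varepsilon(t_1)+\varepsilon(t_2)\big). \tag{8}$$

The function $U$ contains an integration constant, which must be known to high accuracy. Identity (3) supplies it.

**Lemma 2.** *On $\{\varepsilon\le1\}$,*

$$U=-p\dot F+\big(\dot p-\tfrac12p\big)F+r,\qquad r=O\big(\varepsilon^2\sqrt E/\ell\big).$$

*In particular $U=O(\sqrt E/\ell)$.*

*Proof.* Let $\nabla=\partial_t-\frac12$. For any smooth $\alpha$,

$$\nabla\big(\alpha\dot F-(\nabla\alpha)F\big)=-(P\alpha+\nabla^2\alpha)F .$$

Take $\alpha=-p+(\nabla^2p)/P$ and $U_0=\alpha\dot F-(\nabla\alpha)F$. Then $U_0$ has the stated form, and $\nabla(U-U_0)=O(\ell^{-3}\varepsilon^2)F$.

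Put $Z=(U-U_0)/\sqrt y$. Since $F=O(k^{-1/2})$ and $y=2k^3\varepsilon/\Delta$, we get $dZ/d\tau=O(\Delta^{1/2}\varepsilon^{7/2})$. By (7),

$$Z(y)=Z(2\kappa)+O(\Delta^{1/2}\varepsilon^{7/2}). \tag{9}$$

Let $\omega$ be the probability density proportional to $y^{\kappa-2}e^{-y/2}$. It has mean $2\kappa-2$ and width $\asymp\sqrt\kappa\asymp\Delta/\sqrt N$. Let $\psi$ be a smooth cutoff on the scale $\Delta$, equal to 1 for $|y-2\kappa|\le\Delta/4$ and to 0 for $|y-2\kappa|\ge\Delta/2$. For every fixed $a$ we have three estimates.

- By Markov's inequality, $\int(1-\psi)\omega=O(N^{-a})$.
- By (1) and $\int F^2=1$, we have $|V(y)-V(2\kappa)|^2\le(y-2\kappa)^2|\log(y/2\kappa)|$. The right side has $\omega$-mean $O(\sqrt\kappa)$. By Cauchy–Schwarz, $\int(1-\psi)\omega\,|V-V(2\kappa)|=O(\Delta^{1/2}N^{-a})$.
- We have $\int\psi\omega\,U_0/\sqrt y=O(\Delta^{1/2}N^{-a})$. The trivial bound is $O(\Delta^{1/2})$, and we improve it by repeatedly substituting $F=-\ddot F/P$ and integrating by parts in $t$. Each derivative of the non-oscillating factor costs $O(\sqrt\kappa)$ in $L^1$ and comes with a factor $1/k\asymp1/\Delta$. Each integration therefore gains $N^{-1/2}$.

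Insert $V=Z+U_0/\sqrt y$ into (3) on the support of $\psi$. The three estimates and (9) give $Z(2\kappa)=O(\Delta^{1/2}N^{-7/2})$. Hence $Z=O(\Delta^{1/2}\varepsilon^{7/2})$ throughout, that is, $U-U_0=O(\varepsilon^3\sqrt E/\ell)$. ∎

Substituting Lemma 2 into (2) gives the exact identity

$$H=\big(\tfrac12p-1\big)E-\tfrac12\dot pF\dot F+\tfrac14\big(\dot p-\tfrac12p\big)F^2-\tfrac12\big(\dot F-\tfrac12F\big)r. \tag{10}$$

The first term vanishes at $y_*=2\kappa\delta^2$. More precisely,

$$\eta:=\ell\big(\tfrac12p-1\big)=\frac\kappa\Delta\Big(\frac{y_*}y-1\Big).$$

Fix $y$ with $\varepsilon$ small, and continue (10) to $z=ye^h$, with $h$ as in Lemma 1. Quantities without an argument are evaluated at $y$. We have $|z-y_\pm|\ge\frac12|y-y_\pm|$, so the bounds on the derivatives of $p$ persist. Also $P(z)=k^2(1+O(\varepsilon\Omega))$. Variation of constants and Lemma 1 give

$$kF(z)=\sqrt E\,[\sin(\phi+kh)+O(\varepsilon\Omega)],\qquad \dot F(z)=\sqrt E\,[\cos(\phi+kh)+O(\varepsilon\Omega)].$$

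In particular $E(z)=E(1+O(\varepsilon\Omega))$. From $\nabla r=(\nabla^2p)F$ we get $r(z)=O(\Omega\varepsilon^2\sqrt E/\ell)$. Thus

$$\frac\ell EH(z)=\eta+\frac{\varepsilon\ell^2\dot p}4\big[2kh-\sin(2kh+2\phi)\big]+O\big((\varepsilon|\eta|+\varepsilon^2)\Omega\big). \tag{11}$$

Here $2kh=u+2ik\xi/\sqrt D$. Integrating against (6), and noting that $D^{-1/2}=O(\varepsilon)$, we obtain

$$\frac\ell E\,G(ye^{u/2k})=\eta+\frac{\varepsilon\ell^2\dot p}4\Big[u-e^{2P/D}\sin(u+2\phi)\Big]+O(\varepsilon|\eta|+\varepsilon^2). \tag{12}$$

This holds uniformly for $u$ in compact subsets of $\mathbb C$. The factor $e^{2P/D}$ is the effect of the trace constraint.

## 4. Soft edges and tails

We now work along sequences with $N\to\infty$. Let $y_e=y_+$, or let $y_e=y_-$ provided that $\nu\to\infty$. In this section

$$k=(y_e\Delta/2)^{1/3},\qquad\zeta=\pm k\log(y/y_\pm),$$

so that $\zeta>0$ outside the bulk. We have $\dot P(y_\pm)=\mp k^3$, $k\to\infty$, $y_e/k^2\to0$ and $k/\Delta\to0$. Hence $P/k^2\to-\zeta$ locally uniformly, and $\varepsilon\to|\zeta|^{-3/2}$ for $\zeta<0$.

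We use a classical consequence of Sturm comparison [10], which we call the *arch property*. If $f''+Qf=0$ with $Q$ positive and strictly increasing, then the areas of the successive arches of $f$ strictly decrease.

### 4.1. Bounded $\zeta$

Outside the bulk, $\ddot F=|P|F$ and $F\to0$ as $\zeta\to\infty$. So $|F|$ is nonzero and decreasing in $\zeta\ge0$. Every limit of the rescaled solutions therefore solves Airy's equation and is bounded for $\zeta>0$. After multiplying $F$ and $U$ by a common constant, which does not affect the sign of $G$, we have

$$F\to\operatorname{Ai}(\zeta),\qquad U/k^2\to-I(\zeta),\qquad I(\zeta)=\int_{-\infty}^\zeta\operatorname{Ai}.$$

The integration constant in the second limit is fixed by Lemma 2, which bounds that limit by $C|\zeta|^{-3/4}$ for $\zeta\le-2$. Since $k/\sqrt D\to0$, Lemma 1 and dominated convergence give

$$G/k^3\to\mp\tfrac12\Psi(\zeta),\qquad\Psi=\operatorname{Ai}^2-\operatorname{Ai}'I,$$

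locally uniformly. We claim that $\Psi>0$ on $\mathbb R$. This is clear at the zeros of $\operatorname{Ai}'$. Elsewhere,

$$\Big(\frac{\Psi}{\operatorname{Ai}'}\Big)'=\frac{\operatorname{Ai}}{(\operatorname{Ai}')^2}\int_\zeta^\infty\operatorname{Ai}^2 .$$

Between consecutive zeros of $\operatorname{Ai}'$, the function $\Psi/|\operatorname{Ai}'|$ is therefore smallest at the zero $a$ of $\operatorname{Ai}$. There $\Psi(a)=-\operatorname{Ai}'(a)I(a)$, which is positive by the arch property. To the right of the last zero of $\operatorname{Ai}'$, the function $\Psi/|\operatorname{Ai}'|$ decreases to $I(\infty)=1$. This proves the claim, so $G$ eventually has no zero with $\zeta$ bounded.

### 4.2. The case $\zeta\to+\infty$

Let $y_j\in(y_-,y_+)$ be the positive zeros of $F$, and put

$$w=\frac{\dot F}F=\frac\nu2+N-1-\frac y2+\sum_j\frac{y_j}{y-y_j}.$$

Suppose that $x\in(0,1)$ and that the point $2Dx$ has $\zeta\to+\infty$. In (5) we use the vertical line $z=2sx=y(1+iv)$, where $y$ now denotes a solution of

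$$\frac{y}{1-w(y)/D}=2Dx .$$

A solution exists farther from the bulk than $2Dx$, by the intermediate value theorem. On the right, $w<0$ and the left side tends to $2D$ as $y\to\infty$. On the left, $0<w\le\nu/2$ and the left side tends to $0$ with $y$. So $\zeta=\zeta(y)\to\infty$ as well, and $\varrho_{N,M}'(x)$ is a positive multiple of

$$\int_{\mathbb R}e^{iv(D-w(y))}(1+iv)^{-D}H(z)\,d\xi. \tag{13}$$

*Estimates at $y$.* By (4), $w^2>|P|$, and $|P|$ increases with $\zeta$. Hence $|w|\ge5k$ for $\zeta\ge26$, and $F(y)=O(e^{-5\zeta})$. For large $N$ and all $\zeta\ge0$, each of $|\dot P|/k^3$, $y^2/k^4$ and $y_e/y$ is at most $e^\zeta$. So $\tilde V=\sqrt{y_e}\,V/k^2$ has $\zeta$-derivative $O(e^{-3\zeta})$. With Section 4.1, this gives $\tilde V(y)\to-1$.

Since $|w'|$ decreases with $\zeta$, we have $|w(y)|\ge|y-y_e||w'(y)|$. Hence $|\dot w(y)|\le k|w(y)|$ for $\zeta\ge2$.

*Estimates on the line.* Since $|z-y_j|\ge|y-y_j|$,

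$$|w(z)-w(y)|\le k|v||w(y)|,\qquad|\dot w(z)|\le k|1+iv||w(y)| .$$

With $a_j=y/(y-y_j)$, put

$$\Phi=\frac{F(z)}{F(y)}=(1+iv)^{\nu/2}e^{-iyv/2}\prod_j(1+iva_j).$$

Each $|a_j|$ decreases with $\zeta$. At $\zeta=0$ we have $\sum a_j(a_j-1)\le|\dot w|=O(k^2)$. Thus $\sum a_j^2=O(k^2+N)=o(D)$. It follows that $\Phi e^{-ivw(y)}\to1$ for fixed $\xi$, and that $|\Phi|\le(1+v^2)^{o(D)}$ for all $v$.

Since $|\Phi|$ increases with $|v|$, integration of (1) also gives

$$\tilde V(z)-\tilde V(y)=O\big(e^{-3\zeta}(1+|\xi|)^2|\Phi|\big).$$

*Conclusion.* Using $E=-\dot wF^2$, formula (2) becomes

$$\frac{2H(z)\sqrt{y_e/y}}{k^2w(y)F(y)}=\Phi\left[-\sqrt{1+iv}\;\tilde V(z)\frac{w(z)-\frac12}{w(y)}+\sqrt{\frac{y_e}y}\,\frac{F(z)\big(\dot P(z)+2\dot w(z)\big)}{k^2w(y)}\right].$$

The bracket tends to 1 for fixed $\xi$, and is $O((1+|\xi|)^4|\Phi|)$. By dominated convergence, (13) divided by $\frac12k^2w(y)F(y)\sqrt{y/y_e}$ tends to $\sqrt{2\pi}$. So $\varrho_{N,M}'(x)$ is eventually negative in the right tail and positive in the left tail.

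## 5. The hard edge ($M-N$ fixed)

Fix $\nu$, and put $b=2\sqrt{\kappa y}$ and $J=J_\nu(b)$. In this section $I(b)=\int_b^\infty J$, so $I(0)=1$. After rescaling $F$ and $U$ by a common constant, the Laguerre series gives $F\to J$ locally uniformly in $b\in\mathbb C$. Then (1) gives $U\to-bI/2$. The integration constant is again fixed by Lemma 2, which makes the limit $O(\sqrt b)$ as $b\to+\infty$.

The same series gives $|H|\le Ce^{C|b|+C|y|}$ for complex $b$. On the bent contour, the rays are therefore negligible and $H$ is bounded on the circle. Hence, locally uniformly in $b\in\mathbb C$,

$$8G\to\Psi_\nu:=T+bBI,\qquad T=(2\nu^2-b^2)J^2-2b^2J'^2,\quad B=bJ'-J. \tag{14}$$

At $b=0$, the function $\Psi_\nu$ vanishes to order exactly $\nu+1$, or 4 if $\nu=1$. By (1) and (2), $H$ vanishes to at least that order, and so does $G$. By Hurwitz's theorem, no positive zero of $G$ tends to $b=0$.

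**Lemma 3.** *For $\nu=0,1$ we have $\Psi_\nu<0$ on $(0,\infty)$. For $\nu\ge2$, $\Psi_\nu$ has at most 22 positive zeros, counted with multiplicity.*

*Proof.* Let $\mu=\nu^2-1$ and $S=b^2-\mu$. Bessel's equation gives $(bB)'=-SJ$ and $T'=2bJB$. Therefore

$$\Big(\frac{\Psi_\nu}{bB}\Big)'=\frac{Jq}{(bB)^2},\qquad q=(2\mu-b^2)(B^2+SJ^2)-4SJB. \tag{15}$$

If $S>0$ and $|b^2-2\nu^2|>2\nu$, the quadratic form $q$ is definite and has the sign of $2\nu^2-b^2$.

Let $j$ run over the positive zeros of $J$. Regard

$$\vartheta=B/J=\nu-1+2\sum_j\frac s{s-j^2}$$

as a function of $s=b^2$. Between poles, $\vartheta_s<0$ and $\vartheta_{sss}<0$. Moreover

$$q=2sJ^2\hat q,\qquad\hat q=(s-2\mu)\vartheta_s-\vartheta,\qquad\hat q_s=(s-2\mu)\vartheta_{ss}.$$

Thus $q$ has at most three zeros in each component of $\{b>0:J\ne0\}$. It vanishes at a zero of $J$ only if $b^2=2\mu$, and then simply.

Call the components of $\{b>0:B\neq0\}$ *cells*. Each cell contains exactly one $j$, except the first cell when $\nu\ge2$. That cell contains no $j$, and it contains the whole region $S\le0$ because $(bB)'=-SJ$. At a zero of $B$ we have $\Psi_\nu=(2\mu-b^2)J^2$.

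By (15), if $q$ has constant sign $\sigma$ on a cell, then $\sigma\Psi_\nu/|bB|$ is smallest at $j$. So the cell contains no zero of $\Psi_\nu$ provided that

$$\Psi_\nu(j)=j^2J'(j)^2\big(I(j)/J'(j)-2\big)$$

also has sign $\sigma$.

To find this sign, put $a=b/(b^2-\nu^2)$, $g_0=1$ and $g_{i+1}=(b(ag_i)')'$. Two integrations by parts give

$$\int_j^\infty g_iJ=j\,a(j)g_i(j)J'(j)-\int_j^\infty g_{i+1}J .$$

Both $bg_1$ and $bg_2$ are series in $1/b$ with nonnegative coefficients, so they decrease for $b>\nu$. By the arch property in the variable $\log b$, the integrals of $g_1J$ and $g_2J$ have the sign of $J'(j)$. Hence

$$\frac{j^2(1-g_1(j))}{j^2-\nu^2}<\frac{I(j)}{J'(j)}<\frac{j^2}{j^2-\nu^2},\qquad g_1=\frac{b^4+6\nu^2b^2+\nu^4}{(b^2-\nu^2)^3}.$$

So $\Psi_\nu(j)<0$ if $j^2\ge2\nu^2$, and $\Psi_\nu(j)>0$ if $2\nu^2-j^2\ge j^2g_1(j)$.

This settles $\nu=0$. For $\nu=1$ we need only check that $q<0$ on $(0,2]$. That follows from $\hat q(0)=0$ and $\vartheta_{ss}<0$ before the first pole.

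Now let $\nu\ge2$, and suppose that $j^2<2\nu^2$ but $\Psi_\nu(j)\le0$. The bound $j>\nu+1.855\,\nu^{1/3}$ of [11] gives $(j^2-\nu^2)^3>51\nu^4$, so $g_1(j)<1/3$. It follows that $j^2>3\nu^2/2$. Since $b^2g_1$ decreases, this gives $j^2g_1(j)<147$. Thus $2\nu^2-j^2<\min(\nu^2/2,147)$, which forces $j>\sqrt2\nu-4$.

All such $j$, and the window $|b^2-2\nu^2|\le2\nu$, lie in $\Sigma=[\sqrt2\nu-4,\sqrt2\nu+2]$. The zeros of $J$ are more than $\pi$ apart, so $\Sigma$ contains at most two of them and at most three zeros of $B$. The zeros of $\Psi_\nu$ therefore lie in the first cell and in a block of at most four consecutive cells. Also, $q$ has at most $4\cdot3+1=13$ positive zeros.

By (15) and Rolle's theorem, on any interval $\Psi_\nu$ has at most one more zero than $Jq$ and $B$ together. Applying this to the first cell and to the block gives at most $13+4+3+2=22$ zeros. ∎

## 6. The number of peaks

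Consider a sequence with $N\to\infty$, along which $\nu$ is constant or tends to infinity, and let $y$ be a zero of $G$. Since $\varepsilon$ is convex in $\tau$, some subsequence falls into one of four cases:

- (a) $y$ is in the bulk and $\varepsilon\to0$;
- (b) $\zeta$ is bounded at a soft edge;
- (c) $\zeta\to+\infty$ at a soft edge;
- (d) $\nu$ is fixed and $b$ is bounded.

Section 4 excludes (b) and (c). In case (a), formula (12) with $u=0$ gives $\eta=O(\varepsilon)$. This is impossible for $\nu=0$, where $\eta=-\frac12$. For $\nu\geq1$, the values at $y_*$ are

$$k_*=\frac{\delta\Delta}2,\qquad\ell_*=\frac\Delta{4\kappa},\qquad\ell_*^2\dot p_*=-\frac12,\qquad\varepsilon_*\asymp\frac1N+\frac1\nu .$$

Since $y_*/y-1=4\ell_*\eta$, we have $t-t_*=o(\ell_*)$. Hence $\varepsilon\sim\varepsilon_*$, and then $k_*(t-t_*)=O(1)$. So case (a) occurs only if $\nu\to\infty$, and only for bounded $u=2k_*(t-t_*)$.

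**Proof of Theorem 1.** Let $N,\nu\to\infty$. We have just seen that all zeros of $G$ have bounded $u$. Match (8) at the left edge with $\operatorname{Ai}(-s)=\pi^{-1/2}s^{-1/4}[\sin(\frac23s^{3/2}+\frac\pi4)+o(1)]$. This gives

$$\phi_*=\frac\pi4+\int_{y_-}^{y_*}\sqrt P\,\frac{dy}y+o(1)\pmod\pi .$$

The primitive that vanishes at $y_-$ is

$$\sqrt P+\kappa\arccos\frac{2\kappa-y}\Delta-\frac\nu2\arccos\frac{\nu^2/y-2\kappa}\Delta .$$

Evaluating it at $y_*$ gives $2\phi_*=\pi\Theta+o(1)$ modulo $2\pi$. Also $2P_*/D=4\delta^2+O(1/N)$. Formula (12) at $y_*$ now reads

$$-\frac{8\ell_*}{\varepsilon_*E_*}\,G(y_*e^{u/2k_*})=u-A\sin(u+\pi\Theta)+o(1), \tag{16}$$

locally uniformly in $u\in\mathbb C$. The maxima of $\varrho_{N,M}$ are the upward zero crossings of the left side.

If the theorem failed, it would fail along a sequence on which $A$ and $\Theta\bmod2$ converge. Use the same letters for the limits. The function $s-A\sin s$ increases on the intervals $|s-j\pi|<\pi-\arccos(1/A)$, $j$ odd, and decreases between them. It maps the $j$th interval onto $(j\pi-\pi\Lambda,\,j\pi+\pi\Lambda)$.

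So each odd $j$ with $|j-\Theta|<\Lambda$ gives one simple upward crossing of the limit in (16), and hence one maximum. Multiple real zeros occur only when $|j-\Theta|=\Lambda$:

- If $A>1$, each such $j$ gives a double zero, which by Hurwitz's theorem produces at most one maximum.
- If $A=1$, two such $j$ share a triple zero, which produces at most two maxima.

The remaining real zeros are simple downward crossings. Thus $n_{N,M}$ eventually lies between the numbers of odd $j$ with $|j-\Theta|<\Lambda$ and with $|j-\Theta|\le\Lambda$. This contradicts the assumed failure. ∎

**Proof of Theorem 2.** The quantity $\Lambda$ increases with $A$, and equals $17.882\ldots$ at $A=e^4$. Theorem 1 with $\gamma=0.05$ therefore gives $n_{N,M}\le18$ when $N,\nu\ge N_0$.

For each of the finitely many $\nu<N_0$, only case (d) occurs. By (14), Lemma 3 and Hurwitz's theorem, $G$ has at most 22 zeros for large $N$, so there are at most 11 maxima. For $\nu=0,1$ it has no zeros and is negative. This proves parts 1 and 3.

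If $M\ge N^4$, then $\delta\to1$ and $\Theta-N=O(N^{3/2}M^{-1/2})\to0$. There are 18 odd integers within $17.88$ of an even integer, and 17 within that distance of an odd one. This proves part 2. ∎

For example, at fixed ratio $M/N$ and large $N$, Theorem 1 gives:

| $M/N$ | 2 | 5 | 10 | 100 |
|---|---|---|---|---|
| limit of $\Lambda$ | 1.10 | 2.41 | 5.14 | 15.36 |
| number of peaks | 1 or 2 | 2 or 3 | 5 or 6 | 15 or 16 |

The same estimates show that the answer depends on both the trace constraint and the symmetry class.

**Proposition 3.** *If $N$ and $M-N$ are sufficiently large, the real Wishart density $R$ has at most two local maxima. If $N$ is sufficiently large and $M\ge N$, the Schmidt density of complex random states has at least $cN$ local maxima, for an absolute constant $c>0$.*

*Proof.* For $R$, use the estimates for $H$ at $v=0$, without integrating. Then (16) holds for $H$ with $A=1$. The limit has a single real zero, of multiplicity one or three.

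For complex states, (5) holds with $D=NM$, $y=Dx$ and $H=y^2K_N'=\dot PF^2+yF\dot F-E$. On $|y-2\kappa|\le\Delta/2$, the derivation of (12) gives

$$\frac\ell EG=\eta+\tfrac12e^{2P/D}\Big(-\ell p\cos2\phi+\frac{\ell y}k\sin2\phi\Big)+O(1/N).$$

Since $(\ell p)^2+(\ell y/k)^2=1$, the bracket equals $\cos(2\phi-\alpha)$ for a continuous $\alpha\in(0,\pi)$. On this interval $|\eta|\le3/2$, while $\frac12e^{2P/D}>2$ for large $N$. By (8), $\phi$ increases across the interval by an amount $\asymp N$. So $G$ changes sign at least a constant times $N$ times. ∎

## 7. Conclusions

For large $N$, the Schmidt density of a real random state has at most eighteen peaks, whatever the size of the environment. When $M-N$ is also large, the peaks lie within a bounded number of level spacings of the point $x=(M-N)^2/[NM(N+M-1)]$. Their number is governed by the factor $e^{4\delta^2}$, by which normalizing the state amplifies an otherwise marginal oscillation.

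The proof gives no explicit threshold for $N$, and it does not decide the count inside the transition windows of Theorem 1. Whether the bound 18 holds for every $N$ remains open.
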